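\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathcal{L}^2}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}

\title{\LARGE \bf Rayleigh's Criterion Does Not Imply Axisymmetric Stability\\ of Forced Viscous Circular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study axisymmetric perturbations of steady circular flows of a homogeneous, incompressible, viscous fluid. Rayleigh's criterion guarantees linear stability of every profile without viscosity, and of the Couette profile with viscosity. We show that it fails for general viscous profiles, which are maintained by a steady azimuthal body force. Any smooth, nonzero flow with bounded derivatives that satisfies the criterion can be made linearly unstable by an arbitrarily small relative change of its velocity, without lowering the Rayleigh discriminant anywhere. The change is a steep layer of thickness $O(1/k)$, with $k$ large. In the whole space, the resulting flow is unstable for all $Re\ge Ck^{3/2}$. Between no-slip cylinders, it is unstable for $Ck^{3/2}\le Re\le e^{ck}$, and some upper limit is unavoidable if the discriminant is strictly positive and the axial period is fixed. Between cylinders we also obtain flows that satisfy the criterion and carry travelling Taylor vortices, and polynomial profiles that satisfy it and have neither a finite induced $\Lt$-norm nor input-to-state stability.
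\end{abstract}

\section{INTRODUCTION}

A circular flow is described by its angular momentum $\Gamma(r)$. Rayleigh~\cite{Ray17} argued that an inviscid circular flow is stable to axisymmetric perturbations if $\Gamma^2$ increases outwards, and Synge~\cite{Sy33} proved this for the linearized equations and every profile. For a viscous fluid, Synge~\cite{Sy38} proved that the same condition gives linear axisymmetric stability at all Reynolds numbers $Re$ when $\Gamma$ is a Couette profile. These results underlie the usual view that viscosity can only delay centrifugal instability; see~\cite{DR81} for the classical theory.

Synge's viscous proof gives different weights to the azimuthal and meridional energies. Joseph and Hung~\cite{JH71} and Yau, Wang and Rusak~\cite{YWR16} obtained nonlinear results for Couette flow with related functionals. Ahmadi, Valmorbida and Papachristodoulou~\cite{AVP15} turned weighted energies into a convex test for stability, induced $\Lt$-norms and input-to-state stability (ISS). Their test covers streamwise constant flows with arbitrary polynomial profiles in Cartesian coordinates. Their example is the narrow-gap model of rotating Couette flow with rotation number $Ro$. Rayleigh's criterion for this model reads $Ro(Ro-1)>0$, and in that range their matrix inequality for stability is feasible at every $Re$. They proposed extending the method to cylindrical coordinates, which was done for pipe flows in~\cite{AVGP19}. Larger classes of Lyapunov functionals are now available~\cite{GC12,FGC22,DCG26}. This raises the question of whether every circular flow that satisfies Rayleigh's criterion has some certificate of axisymmetric stability.

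The viscous instabilities of such flows that we know of all need a further ingredient. This may be density variation~\cite{Yih61,Mc70}, axial flow~\cite{Kh91}, compressibility with variable viscosity~\cite{Ka78}, or a non-axisymmetric disturbance~\cite{De17}. We know of no earlier example with pure swirl, constant density and viscosity, and an axisymmetric disturbance.

In this paper, we construct such examples, and so answer the question in the negative. We multiply a given smooth profile $\Gamma_0$ by a nondecreasing function $g(k(r-r_0))$ with $1\le g\le1+\delta$ and $k$ large. This can only strengthen Rayleigh's inequality. The layer traps inertial waves, and we derive an explicit formula for their viscous growth rate. A steep rise of $g$ just outside a node of the wave makes the rate positive, however small $\delta$ is. In the whole space the instability persists for all large $Re$. Between no-slip cylinders it persists up to a Reynolds number exponentially large in $k$. The starting flow may be rigid rotation, the Lamb--Oseen vortex or, between cylinders, Keplerian rotation.

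Two restrictions apply throughout. First, the change of profile is small in velocity but not in vorticity. Second, like every steady circular flow other than Couette flow, our flows are maintained by a body force. The eigenvalue problem is the one customarily used for vortices with a frozen profile~\cite{FSJ06}. We make no claim about freely decaying flows.

Section~\ref{sec:pre} describes the model, and Section~\ref{sec:rate} derives the growth rate. Section~\ref{sec:main} contains the instability theorem and its nonlinear consequences. An explicit criterion for a thin shear layer is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.\\

\noindent\textbf{Notation:} We write $\nu=1/Re$, and $\Re$, $\Im$ for real and imaginary parts. The $\Lt$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the Sobolev spaces are $H^m$, and $\rightharpoonup$ denotes weak convergence. The unit vectors of the cylindrical coordinates $(r,\theta,z)$ are $\be_r,\be_\theta,\be_z$. We use the inequality $\|\psi\|_\infty^2\le\frac12(\|\psi\|^2+\|\psi'\|^2)$ on $\R$. We also use the fact that, for bounded operators, $EF$ and $FE$ have the same nonzero eigenvalues with the same algebraic multiplicities.

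\section{Preliminaries}\label{sec:pre}

\subsection{Flow Model}

The fluid occupies the region $r\in I$ in one of two geometries:
\begin{itemize}
\item[(W)] $I=(r_1,r_2)$, $0<r_1<r_2<\infty$, with no-slip walls;
\item[(F)] $I=(0,\infty)$, the whole space.
\end{itemize}

\begin{defi}[Circular Flow]
A circular flow is a field $\boldsymbol U=r\Omega(r)\be_\theta$. Its angular momentum, vorticity and Rayleigh discriminant are
\[
\Gamma=r^2\Omega,\qquad \zeta=\frac{\Gamma'}{r},\qquad \Phi=2\Omega\zeta=\frac{(\Gamma^2)'}{r^3}.
\]
We require that $\Omega$ be a smooth function of $r^2$ on $\overline I$, and that $\Omega$, $\zeta$ and each of their $r$-derivatives be bounded. The flow satisfies \emph{Rayleigh's criterion} if $\Phi\ge0$.
\end{defi}

A circular flow is a steady solution of the Navier--Stokes equations with body force $\boldsymbol f=-\nu\zeta'\be_\theta$. With this force held fixed, an axisymmetric perturbation $\bu$ driven by an additional force $\bd$ obeys
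\begin{align}
\partial_t\bu+\bu\cdot\nabla\bu+\nabla p&=\nu\nabla^2\bu+2\Omega u_\theta\be_r-\zeta u_r\be_\theta+\bd,\nonumber\\
\nabla\cdot\bu&=0.\label{eq:NS}
\end{align}
Here $\bu$ and $p$ are periodic in $z$, and $\bu$ vanishes at the walls.

\subsection{Stability and Input-to-State Properties}

Linearize \eqref{eq:NS} with $\bd=0$, and put
\[
(u_r,u_\theta)=r^{-1/2}(V,W)\,e^{\sigma t+ikz},\qquad k>0.
\]
The continuity equation determines $u_z$, and the axial momentum equation determines $p$. What remains is the classical system~\cite{DR81}
\begin{equation}\label{eq:modes}
\begin{aligned}
(\sigma+\nu\mathcal A)\mathcal AV&=2k^2\Omega W,\\
(\sigma+\nu\mathcal A)W&=-\zeta V,
\end{aligned}
\end{equation}
where $\mathcal A=-\partial_r^2+k^2+3/(4r^2)$.

We regard $\mathcal A$ as the Friedrichs extension in $\Lt(I,\mathrm dr)$, and let $X$ be the closure of $C_c^\infty(I)$ in the norm $\|\mathcal AV\|$. We call $\sigma$ an \emph{eigenvalue at wavenumber $k$} if \eqref{eq:modes} has a nonzero solution $(V,W)\in X\times D(\mathcal A)$, with the first equation understood weakly on $X$.

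In case (W), $X=H^2_0(I)$, and we have the no-slip conditions $V=V'=W=0$. In case (F), $\mathcal A$ is essentially self-adjoint on $C_c^\infty(I)$ \cite[Theorem X.10]{RS75}, so $X=D(\mathcal A)$. It is then unitarily equivalent to $-\nabla^2+k^2$ acting on functions on $\R^2$ with angular dependence $e^{i\theta}$. Eigenfunctions therefore give velocity fields that are regular across the axis and have finite energy per period.

For the input-to-state properties we consider case (W) with a fixed axial period. Axisymmetric solutions of \eqref{eq:NS} are then global and unique~\cite{La69}.

\begin{defi}[cf.~\cite{AVP15}]
The flow is \emph{Lyapunov stable} if, for $\bd=0$, $\sup_t\|\bu(t)\|\to0$ as $\|\bu(0)\|\to0$. It has a \emph{finite induced $\Lt$-norm} if there is a $C$ such that
\[
\int_0^\infty\|\bu\|^2\,\mathrm dt\le C\int_0^\infty\|\bd\|^2\,\mathrm dt
\]
whenever $\bu(0)=0$.
\end{defi}

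Both exponential stability and ISS, as defined in~\cite{AVP15}, imply Lyapunov stability.

\section{Growth Rate of Waves on a Layer}\label{sec:rate}

In this section, we compute the effect of weak viscosity on an inertial wave trapped by a thin layer.

\begin{defi}[Layers and Waves]
A \emph{layer} is a smooth, nondecreasing, nonconstant function $g$ on $\R$ such that $g'$ has compact support and $g(-\infty)=1$. Put $P=(g^2)'$. A \emph{wave} of $g$ is a pair $(\lambda,\psi)$, with $\lambda>0$ and $\psi\in H^2(\R)$ real and nonzero, such that
\begin{equation}\label{eq:wave}
-\psi''+\psi=\lambda P\psi.
\end{equation}
Its \emph{growth coefficient} is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\int_\R (g')^2\,\big(\psi\psi'-4\lambda g^2\psi^2\big)\,\mathrm dy}{\int_\R P\psi^2\,\mathrm dy}.
\end{equation}
\end{defi}

The numbers $1/\lambda$ are the nonzero eigenvalues of the compact self-adjoint operator on $H^1(\R)$ defined by the form $\int P\psi\chi$. This operator has infinite rank and norm at most $\frac12\|P\|_{\mathcal L^1}$. Its nonzero eigenvalues are simple, because the solutions of \eqref{eq:wave} that decay at $+\infty$ form a one-dimensional space. We order the waves by increasing $\lambda$. The first has no zero, so by orthogonality every other wave changes sign.

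Given a circular flow $\Gamma_0$ and a point $r_0\in I$ with $\Gamma_0(r_0)\ne0$, define, for large $k$,
\begin{equation}\label{eq:Gk}
\Gamma_k(r)=\Gamma_0(r)\,g\big(k(r-r_0)\big).
\end{equation}

\begin{thm}\label{thm:rate}
Let $(\lambda,\psi)$ be a wave of a layer $g$. There is a $c>0$ with the following property. Let $k\to\infty$ and $\nu k^{3/2}\to0$, with $\nu>0$ in case (F) and $\nu\ge e^{-ck}$ in case (W). Then $\Gamma_k$ has an eigenvalue $\sigma$ at wavenumber $k$ with
\begin{align*}
\Re\sigma&=\nu k^2\big(\Lambda+o(1)\big),\\
\Im\sigma&=|\Omega_0(r_0)|\,(kr_0/\lambda)^{1/2}\big(1+o(1)\big).
\end{align*}
\end{thm}

We first rescale the problem. Choose units and orientation so that $r_0=1$ and $\Gamma_0(1)=1$, and set
\[
h=1/k,\quad y=k(r-1),\quad \varepsilon=\nu k^{3/2},\quad \sigma=k^{1/2}s.
\]
For later use we allow the wavenumber $nk$, with $n\ge1$ an integer. After $W$ is replaced by $k^{1/2}W$, system \eqref{eq:modes} becomes
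\begin{equation}\label{eq:scaled}
(s+\varepsilon A)AV=n^2aW,\qquad (s+\varepsilon A)W=-bV
\end{equation}
on $I_h=\{y:1+hy\in I\}$, where
\begin{gather*}
A=-\partial_y^2+n^2+\frac{3h^2}{4r^2},\qquad a=2\Omega_0(r)g(y),\\
b=r\Omega_0(r)g'(y)+h\zeta_0(r)g(y).
\end{gather*}
The functions $a$, $b$ and their first two $y$-derivatives are bounded uniformly in $h$. As $h\to0$, we have $a\to a_0:=2g$ locally uniformly and $b\to b_0:=g'$ uniformly. Write $A_0=-\partial_y^2+n^2$ on $\R$.

Let $\Im s>0$, and put $R_1=(s+\varepsilon A)^{-1}$. For $\varepsilon>0$, let $R_2f$ be the solution $V\in X$ of
\[
s\langle AV,\chi\rangle+\varepsilon\langle AV,A\chi\rangle=\langle f,\chi\rangle,\qquad \chi\in X.
\]
It exists by the Lax--Milgram lemma, since $s$ and $\varepsilon$ lie in a common open half-plane. For $\varepsilon=0$, put $R_2=s^{-1}A^{-1}$. Taking imaginary parts gives, for $V=R_2f$,
\begin{equation}\label{eq:bounds}
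\|R_1\|\le\frac1{\Im s},\qquad \|V'\|^2+n^2\|V\|^2\le\frac{\|f\|\,\|V\|}{\Im s}.
\end{equation}
These operators act on $\Lt(\R)$ by restriction to $I_h$ and extension by zero. Define
\[
K(s)=n^2\,bR_2\,aR_1,\qquad K_0(s)=n^2s^{-2}\,b_0A_0^{-1}a_0.
\]
We add a superscript $(n)$ when the value of $n$ matters. Both operators are analytic in $s$, the operator $K_0$ is compact, and \eqref{eq:bounds} gives
\begin{equation}\label{eq:Kbound}
\|K^{(n)}(s)\|\le\|a\|_\infty\|b\|_\infty\,(\Im s)^{-2}.
\end{equation}
If $K(s)q=-q$ with $q\neq0$, then $W=R_1q$ and $V=n^2R_2aW$ form a nonzero solution of \eqref{eq:scaled}.

\begin{lem}\label{lem:conv}
Fix $n$. Consider sequences $h_j\to0$, $0\le\varepsilon_j\to0$ and $s_j\to s$, with $\Im s>0$. Let $g_j\to g$ in $C^1$ be layers whose derivatives are supported in a fixed bounded interval. Then, along these sequences,\\
I) $f_j\rightharpoonup f$ in $\Lt(\R)$ implies $bR_2f_j\to s^{-1}b_0A_0^{-1}f$ in $\Lt(\R)$;\\
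II) $K(s_j)\to K_0(s)$ in operator norm.
\end{lem}

\begin{proof}
I) By \eqref{eq:bounds}, $V_j=R_2f_j$ is bounded in $H^1(\R)$. For $\chi\in C_c^\infty(\R)$ and large $j$,
\[
s_j\langle V_j,A\chi\rangle+\varepsilon_j\langle V_j,A^2\chi\rangle=\langle f_j,\chi\rangle.
\]
Here $A\chi\to A_0\chi$ and $A^2\chi$ is bounded. Every weak limit $V$ of $V_j$ therefore solves $sA_0V=f$. Hence $V_j\to s^{-1}A_0^{-1}f$ weakly in $H^1$ and locally uniformly. The claim follows, because $b\to b_0$ uniformly and $b_0$ has compact support.

II) Testing the equation for $R_1$ in the same way shows that $R_1f_j\rightharpoonup f/s$, so $aR_1f_j\rightharpoonup a_0f/s$. By Item I, $K(s_j)f_j\to K_0(s)f$. Since $K_0(s)$ is compact, $(K(s_j)-K_0(s))f_j\to0$. It remains to apply this to weakly convergent subsequences of unit vectors $f_j$ that nearly attain the norms of $K(s_j)-K_0(s)$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:rate}:} Take $n=1$ and $s_0=i\lambda^{-1/2}$.

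\emph{Step 1: the eigenvalue.} The operator $b_0A_0^{-1}a_0$ has the same nonzero eigenvalues as the self-adjoint operator $A_0^{-1/2}PA_0^{-1/2}$. Thus $1/\lambda$ is an algebraically simple eigenvalue. Its right and left eigenvectors are
\[
q_0=b_0\psi,\qquad p_0=a_0\psi,\qquad \int p_0q_0=\int P\psi^2>0.
\]
The corresponding eigenvalue of $K_0(s)$ is $m_0(s)=1/(\lambda s^2)$. It satisfies $m_0(s_0)=-1$ and $m_0'(s_0)=2/s_0$.

Fix a sufficiently small closed disc about $s_0$. We apply Lemma~\ref{lem:conv} and the perturbation theory of a simple eigenvalue~\cite{Kato}. For small $(h,\varepsilon)$ and $s$ in the disc, the spectrum of $K(s)$ in a fixed neighbourhood of $-1$ consists of one algebraically simple eigenvalue $m(s)$. It is analytic in $s$ and tends uniformly to $m_0$, and its spectral projection converges in norm. By Rouch\'e's theorem,
\begin{equation}\label{eq:factor}
1+m(s)=(s-s_*)\,\gamma(s),
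\end{equation}
where $s_*\to s_0$, and $\gamma$ has no zero in the disc and tends uniformly to $(1+m_0(s))/(s-s_0)$. Hence $\sigma=k^{1/2}s_*$ is an eigenvalue with the stated imaginary part.

\emph{Step 2: the inviscid mode.} Apply Lemma~\ref{lem:conv} with $\varepsilon=0$. The real operator $bA^{-1}a$ has a simple real eigenvalue $1/\lambda_h\to1/\lambda$, with an eigenvector $q_h\to q_0$. The function $\psi_h=\lambda_hA^{-1}aq_h$ satisfies
\[
A\psi_h=\lambda_hab\,\psi_h,\qquad b\psi_h=q_h.
\]
It is bounded in $D(A)$ and tends weakly to $\psi$ in $H^1(\R)$.

In case (F), put $\Psi=\psi_h$. In case (W), put $\Psi=\chi(r)\psi_h$, where $\chi\in C_c^\infty(I)$ is fixed and equals $1$ for $|r-1|\le d_0$, with $d_0>0$. In both cases $\Psi\in X$. Define
\[
e=A\Psi-\lambda_hab\Psi,\qquad q=b\Psi.
\]
Then $q\to q_0$, and $e=0$ in case (F).

In case (W), outside the support of $g'$ we have $\psi_h''=(1+O(h))\psi_h$, and $\psi_h$ vanishes at the walls. The maximum principle gives $|\psi_h|\le Ce^{-|y|/2}$. The equation gives the same bound there for the first three derivatives. Since $e$ is supported in $|y|\ge d_0k$, we get $\|e\|_{H^2}\le Ce^{-d_0k/2}$. With $c=d_0/4$, this is $o(\varepsilon)$.

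For a smooth function $f$ with two bounded derivatives, and $V\in D(A)$,
\[
A(fV)=fAV-2f'V'-f''V,\qquad\|V'\|\le\|AV\|.
\]
So multiplication by $a$, $b$ and $\chi$ is bounded on $D(A)$, uniformly in $h$. It follows that $q$ and $A\Psi$ belong to $D(A)$, and that $Aq$ and $A^2\Psi$ are bounded in $\Lt$. Identifying their limits as distributions, we find
\begin{equation}\label{eq:weak}
Aq\rightharpoonup A_0q_0,\qquad A^2\Psi\rightharpoonup A_0^2\psi.
\end{equation}

\emph{Step 3: the viscous shift.} We evaluate all operators at the purely imaginary point $s_h=i\lambda_h^{-1/2}$. We have the exact identities
\begin{align*}
R_1q&=s_h^{-1}q-\varepsilon s_h^{-1}R_1Aq,\\
s_h^{-1}aq&=-s_h(A\Psi-e),\\
R_2(s_hA\Psi)&=\Psi-\varepsilon R_2A^2\Psi.
\end{align*}
Together they give
\[
(1+K)q=\varepsilon\big(bR_2A^2\Psi-s_h^{-1}KAq\big)+s_h\,bR_2e.
\]
By \eqref{eq:weak} and Lemma~\ref{lem:conv},
\[
\varepsilon^{-1}(1+K)q\to s_0^{-1}\big(b_0A_0\psi-K_0(s_0)A_0q_0\big).
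\]
Integrate this against the left eigenvector of $K(s_h)$ belonging to $m(s_h)$, normalized so that it tends to $p_0$. Since $\int p_0K_0(s_0)f=-\int p_0f$ for all $f$, we obtain
\[
\frac{1+m(s_h)}{\varepsilon}\to\frac{N_1+N_2}{s_0\int P\psi^2},
\]
where $N_1=\int P\psi\,A_0\psi$ and $N_2=\int a_0\psi\,A_0(b_0\psi)$. By \eqref{eq:wave}, $N_1=4\lambda\int g^2(g')^2\psi^2$. Moving $A_0$ onto $a_0\psi=2g\psi$ gives
\begin{align*}
N_2&=N_1-\int g'\psi\,(4g'\psi'+2g''\psi)\\
&=N_1-2\int(g')^2\psi\psi'.
\end{align*}
Hence $N_1+N_2=-2\Lambda\int P\psi^2$. Finally, $\gamma(s_h)\to2/s_0$, so \eqref{eq:factor} yields
\begin{equation}\label{eq:shift}
s_*=s_h+\varepsilon\big(\Lambda+o(1)\big).
\end{equation}
Since $\Re s_h=0$ and $k^{1/2}\varepsilon=\nu k^2$, the theorem follows. \hfill$\blacksquare$

\begin{rem}
The indefinite term $(g')^2\psi\psi'$ in \eqref{eq:Lambda} comes from the variation of $\Omega$ across the layer. In the Cartesian model of~\cite{AVP15}, the coefficient $\Omega$ in \eqref{eq:modes} is constant, and the term is absent. Indeed, on the line, with constant $\Omega\ne0$ and $\mathcal A=-\partial^2+k^2$, eliminating $W$ gives
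\begin{multline*}
\sigma^2\langle\mathcal AV,V\rangle+2\sigma\nu\|\mathcal AV\|^2\\
+\nu^2\langle\mathcal A^2V,\mathcal AV\rangle+k^2\int\Phi|V|^2=0.
\end{multline*}
So $\Re\sigma<0$ for every profile with $\Phi\ge0$. Arguments of this kind are classical for convection with free boundaries~\cite{Ve63}.
\end{rem}

\section{Unstable Flows That Satisfy\\ Rayleigh's Criterion}\label{sec:main}

\subsection{Linear Instability}

At a node of $\psi$, the damping term in \eqref{eq:Lambda} vanishes to second order, while $\psi\psi'$ vanishes only to first order. The next proposition concentrates $(g')^2$ where the latter dominates. Only the inequality $\Lambda_1>2$ is needed for linear instability. The rest is used to construct travelling waves.

\begin{prop}\label{prop:layers}
For every $\delta>0$ there are layers $g_\tau\le1+\delta$, $\tau\in[0,1]$, with $P_\tau=(g_\tau^2)'$ affine in $\tau$, whose second waves $(\lambda_\tau,\psi_\tau)$ satisfy the following:\\
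I) the growth coefficients obey $\Lambda_0<0$ and $\Lambda_1>2$;\\
II) for $n\ge2$, the equation $-\psi''+n^2\psi=\lambda_\tau P_\tau\psi$ has no nonzero solution in $H^1(\R)$.
\end{prop}

\begin{proof}
Take $\varphi\in C_c^\infty(-4,4)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\pi,\pi]$. Let $\mu=\min\{1,\delta/9\}$ and $P_0=\mu\varphi$. Layers are recovered from $g_\tau^2=1+\int_{-\infty}^yP_\tau$. The min--max principle, applied to the span of $\cos(y/2)$ and $\sin y$ on $[-\pi,\pi]$ extended by zero, gives $\lambda_0\le2/\mu$.

Put $H_\tau=\psi_\tau\psi_\tau'-4\lambda_\tau g_\tau^2\psi_\tau^2$. The second wave $\psi_0$ has a zero $y_0$, at which $H_0(y_0)=0$ and $H_0'(y_0)=\psi_0'(y_0)^2>0$. We can therefore fix $y_*>y_0$ with $H_0(y_*)>0$. Take $\beta\in C_c^\infty(-1,1)$ with $\beta\ge0$ and $\int\beta=1$. For small $\eta>0$, let
\[
P_\tau(y)=P_0(y)+\tau\eta^{-2/3}\beta\Big(\frac{y-y_*}{\eta}\Big).
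\]
Then $\|P_\tau-P_0\|_{\mathcal L^1}\le\eta^{1/3}$, so $g_\tau\le g_\tau^2\le1+9\mu\le1+\delta$ for small $\eta$.

As $\eta\to0$, we have $g_\tau\to g_0$ uniformly and $\lambda_\tau\to\lambda_0$. With a suitable normalization, $\psi_\tau\to\psi_0$ in $H^1$. These limits are uniform in $\tau$. With $E(y)=\frac12e^{-|y|}$ we have $\psi_\tau'=\lambda_\tau E'*(P_\tau\psi_\tau)$, so $\psi_\tau'$ also converges uniformly. Hence $H_\tau\to H_0$ uniformly.

I) For any wave of any layer, $\|\psi'\|_\infty\le\|E'\|\,\|A_0\psi\|=\frac12\|A_0\psi\|$, where $A_0=1-\partial_y^2$. By \eqref{eq:wave} and \eqref{eq:Lambda},
\begin{align}
\lambda\Lambda\int P\psi^2&=\frac12\int\frac{g'}{g}\,\psi'A_0\psi-\|A_0\psi\|^2\nonumber\\
&\le\Big(\tfrac14\|g'/g\|-1\Big)\|A_0\psi\|^2.\label{eq:damp}
\end{align}
Since $\|g_0'/g_0\|\le\frac12\|P_0\|\le\sqrt2$, we get $\Lambda_0<0$.

For $\tau=1$, the numerator in \eqref{eq:Lambda} is $\int P_1^2H_1/(4g_1^2)$. The region $|y-y_*|>\eta$ contributes $O(1)$ as $\eta\to0$. On $|y-y_*|\le\eta$ we have $H_1\ge H_0(y_*)/2$ for small $\eta$, and the integral of $P_1^2$ there is at least $\eta^{-1/3}\|\beta\|^2$. The denominator has a positive limit. Thus $\Lambda_1\to+\infty$.

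II) For small $\eta$, we have $\lambda_\tau\mu\le3$ and $\lambda_\tau\eta^{1/3}\le1$. Then every nonzero $\psi\in H^1(\R)$ satisfies
\[
\lambda_\tau\int P_\tau|\psi|^2\le3\|\psi\|^2+\|\psi\|_\infty^2<\|\psi'\|^2+4\|\psi\|^2,
\]
which excludes a solution with $n\ge2$. Fixing a small $\eta$ completes the proof.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For every $\delta>0$ there is a layer $g\le1+\delta$ with the following property. Let $\Gamma_0$ be any circular flow with $\Phi_0\ge0$, and let $r_0\in I$ satisfy $\Gamma_0(r_0)\neq0$. Then there are $c,k_0>0$ such that, for every $k\ge k_0$, the flow $\Gamma_k$ in \eqref{eq:Gk} satisfies
\begin{equation}\label{eq:close}
|\Gamma_k-\Gamma_0|\le\delta|\Gamma_0|,\qquad \Phi_k\ge\Phi_0\quad\text{on } I,
\end{equation}
and has an eigenvalue at wavenumber $k$ with $\Re\sigma\ge\nu k^2$ whenever
\begin{align}
0<\nu&\le ck^{-3/2}&&\text{in case (F)},\label{eq:rangeF}\\
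e^{-ck}\le\nu&\le ck^{-3/2}&&\text{in case (W)}.\label{eq:rangeW}
\end{align}
\end{thm}

\begin{proof}
Take $g=g_1$ from Proposition~\ref{prop:layers}. Then \eqref{eq:close} follows from $1\le g\le1+\delta$ and
\[
\Phi_k=g^2\Phi_0+k\,r^{-3}\,\Gamma_0^2\,P.
\]
Apply Theorem~\ref{thm:rate} to the second wave, for which $\Lambda>2$. Choose $k_0$ so large and $c$ so small that the term $o(1)$ in $\Re\sigma$ is at most $1$ in modulus.
\end{proof}

\begin{rem}
At $\nu=ck^{-3/2}$ the growth rate is at least $c^{4/3}Re^{1/3}$. So Rayleigh's criterion, together with a bound on the velocity, does not even bound the growth rate of axisymmetric modes uniformly in $Re$. Some steepness is essential to the construction: by \eqref{eq:damp}, every wave of a layer with $\|g'/g\|<4$ has $\Lambda<0$.
\end{rem}

The next result shows that the difference between \eqref{eq:rangeF} and \eqref{eq:rangeW} is real. With walls, the criterion becomes sufficient again at a Reynolds number that depends on the profile. The proof starts from the weighted energy of~\cite{Sy38}.

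\begin{prop}\label{prop:walls}
Consider case (W). Let $\Phi>0$ on $\overline I$, and let $k_1>0$. There is a $\nu_1>0$ such that, for $0<\nu<\nu_1$, every eigenvalue at every wavenumber $k\ge k_1$ has $\Re\sigma<0$.
\end{prop}

\begin{proof}
The weight $w=2\Omega/\zeta$ is smooth and positive on $\overline I$. Multiply the equations \eqref{eq:modes} by $\overline V/k^2$ and $w\overline W$, integrate, and add the real parts. The coupling terms cancel. If $\Re\sigma\ge0$, we obtain
\[
\frac{\|\mathcal AV\|^2}{k^2}+\int w\big(|W'|^2+k^2|W|^2\big)\le\frac12\int w''|W|^2.
\]
Thus $W\ne0$, and we normalize $\|W\|=1$. Then $k$, $\|V\|_{H^2}$ and $\|W\|_{H^1}$ are bounded independently of $\nu$. For $\nu\le1$, the second equation in \eqref{eq:modes}, tested with $W$, bounds $\sigma$ as well.

Suppose such eigenvalues exist along a sequence $\nu\to0$. A subsequence converges to a limit with $k\ge k_1$, $V\in H_0^2(I)$, $\|W\|=1$, and
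\[
\sigma\mathcal AV=2k^2\Omega W,\qquad\sigma W=-\zeta V.
\]
The first equation forces $\sigma\ne0$ and $V\ne0$. But then $V$ solves the second-order equation $\sigma^2\mathcal AV=-k^2\Phi V$ with $V(r_1)=V'(r_1)=0$. So $V=0$, a contradiction.
\end{proof}

\subsection{Travelling Taylor Vortices}

The same layers support sustained motion in the nonlinear equations.

\begin{thm}\label{thm:waves}
Consider case (W), with $\delta$, $\Gamma_0$ and $r_0$ as in Theorem~\ref{thm:main}. There are $c,k_0>0$ such that the following holds for every $k\ge k_0$ and every $\nu$ in the range \eqref{eq:rangeW}. For some layer $g\le1+\delta$, depending on $k$ and $\nu$, the flow $\Gamma_k$ satisfies \eqref{eq:close}, and \eqref{eq:NS} with $\bd=0$ has a smooth solution $\bu(r,z+vt)$. This solution has $v\ne0$, has period $2\pi/k$ in $z$, and is not constant in $z$.
\end{thm}

\begin{proof}
We use the layers $g_\tau$ and the units of Section~\ref{sec:rate}. The argument is a Hopf bifurcation in $\tau$, with a winding number in place of transversality. Put $\omega_\tau=\lambda_\tau^{-1/2}$ and
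\[
Q=\{(\omega,\tau):0\le\tau\le1,\ |\omega-\omega_\tau|\le\rho\}.
\]

\emph{The spectrum.} Lemma~\ref{lem:conv} allows the layer to vary, and $[0,1]$ is compact. So for small $\rho$, Step~1 of the proof of Theorem~\ref{thm:rate} holds uniformly in $\tau$ on the discs $|s-i\omega_\tau|\le\rho$, once $k_0$ is large and $c$ is small. The quantities $m$, $s_*$ and $\gamma$ in \eqref{eq:factor} are continuous in $\tau$. By \eqref{eq:shift} and Proposition~\ref{prop:layers}, we may assume
\begin{equation}\label{eq:cross}
|s_*(\tau)-i\omega_\tau|<\rho,\qquad\Re s_*(0)<0<\Re s_*(1).
\end{equation}

We may also assume that $1+K^{(n)}(in\omega)$ is invertible on $Q$ for all $n\ge2$. For all sufficiently large $n$, uniformly in the parameters, this follows from \eqref{eq:Kbound}. For each of the finitely many remaining $n$, a nonzero element $q$ of the kernel of $1+K_0^{(n)}(in\omega_\tau)$ would give a solution $\psi=A_0^{-1}a_0q$ excluded by Item~II of Proposition~\ref{prop:layers}. Invertibility then follows from Lemma~\ref{lem:conv}, if we choose first $\rho$ and then $1/k_0$ and $c$ small enough.

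\emph{The reduction.} Fix $k$ and $\nu$, and put $v=k^{-1/2}\omega$. Let $\mathcal V$ be the space of real, axisymmetric, solenoidal $H^1$ fields that vanish at the walls and have period $2\pi/k$. Define $S:\mathcal V\to\mathcal V'$ by
\[
S\bu=v\partial_z\bu-\nu\nabla^2\bu-2\Omega u_\theta\be_r.
\]
This is an isomorphism: the Lax--Milgram lemma determines first the azimuthal component and then the meridional ones. Travelling waves are the solutions of
\begin{equation}\label{eq:TW}
\bu+T\bu+N(\bu)=0,
\end{equation}
where $T\bu=S^{-1}(\zeta u_r\be_\theta)$ and $N(\bu)=S^{-1}(\bu\cdot\nabla\bu)$. The operator $T$ is compact, $N$ is a bounded quadratic map on $\mathcal V$, and both depend continuously on $(\omega,\tau)$.

The operator $T$ preserves Fourier modes in $z$. It vanishes on the zero mode, where $u_r=0$. It is the product of the maps $\bu\mapsto\zeta u_r$ and $q\mapsto S^{-1}(q\be_\theta)$. On the mode $e^{inkz}$, their product in the other order is $K^{(n)}(in\omega)$, up to rescaling. So on the mode $e^{ikz}$, $T$ has the simple eigenvalue $m=m(i\omega,\tau)$. Since $Q$ is contractible, we can choose an eigenvector $\boldsymbol\phi$ continuously on $Q$. Let $\Pi$ be the associated real spectral projection onto $\{\Re(\xi\boldsymbol\phi):\xi\in\mathbb C\}$. Then $1+T$ is injective on $\ker\Pi$, and hence invertible there. The inverse is uniformly bounded on $Q$.

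Put $\bu=\alpha\Re\boldsymbol\phi+\widetilde{\bu}$, with $\Pi\widetilde{\bu}=0$ and $\alpha>0$ small. The contraction principle solves the $(1-\Pi)$-component of \eqref{eq:TW}. It gives $\widetilde{\bu}=O(\alpha^2)$, continuous on $Q$. After division by $\alpha$, the $\Pi$-component is a single complex equation,
\begin{equation}\label{eq:reduced}
\big(i\omega-s_*(\tau)\big)\gamma(i\omega,\tau)+O(\alpha)=0,
\end{equation}
with a remainder that is continuous and uniform on $Q$.

\emph{The winding number.} By \eqref{eq:cross}, the real part of $i\omega-s_*(\tau)$ has opposite signs on the sides $\tau=0$ and $\tau=1$ of $Q$. Its imaginary part has opposite signs on the other two sides. So it has winding number $\pm1$ along $\partial Q$. The factor $\gamma$ has no zero on $Q$, and has winding number $0$. Hence \eqref{eq:reduced} has a solution in $Q$ for every small $\alpha$. The corresponding $\bu$ has a nonzero first Fourier mode, and it is smooth by elliptic regularity.
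\end{proof}

\subsection{Consequences for Lyapunov and Storage Functionals}

The next corollary shows that the examples can be taken polynomial, with prescribed wall speeds and axial period.

\begin{cor}\label{cor:poly}
Consider case (W) with any axial period $L$. Let $\Gamma_0$ be a circular flow with $\Phi_0>0$ on $\overline I$, and let $0<\delta<1$. For every sufficiently small $\nu$ there is a circular flow $\Gamma$, with polynomial velocity profile $\Gamma/r$ and the same wall speeds as $\Gamma_0$, such that\\
I) $|\Gamma-\Gamma_0|\le\delta|\Gamma_0|$ and $\Phi\ge(1-\delta)\Phi_0$;\\
II) the force that maintains it satisfies $\|\boldsymbol f\|_\infty\le C\nu\log^2(1/\nu)$, with $C$ independent of $\nu$;\\
III) for $L$-periodic axisymmetric perturbations, it is not Lyapunov stable, is not ISS, and has no finite induced $\Lt$-norm.

In particular, no functional satisfies the hypotheses of any of the three parts of~\cite[Theorem~1]{AVP15} for this flow.
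\end{cor}

\begin{proof}
Take the layer $g\le1+\delta'$ of Theorem~\ref{thm:main}. Let $\ell$ be the affine function with $\ell(r_1)=1$ and $\ell(r_2)=1/g(+\infty)$. Apply the theorem to $\ell\Gamma_0$, which is within $O(\delta')$ of $\Gamma_0$ in $C^1$. For small $\delta'$ and large $k$, the resulting flow has the right wall speeds and satisfies Item~I with $\delta/2$ in place of $\delta$.

Let $k$ be the least multiple of $2\pi/L$ with $e^{-ck}\le\nu$. Then $k=O(\log(1/\nu))$, and for small $\nu$ both $k\ge k_0$ and \eqref{eq:rangeW} hold. The force is $O(\nu k^2)$.

Now approximate the velocity profile in $C^2$ by a polynomial with the same end values. The linearized operator has compact resolvent and changes by a bounded operator of small norm. So an eigenvalue with $\Re\sigma>0$ persists~\cite{Kato}, as do Items~I and~II. Item~III follows from Lemma~\ref{lem:lin} in the Appendix.
\end{proof}

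\section{Example: A Thin Shear Layer}\label{sec:ex}

Proposition~\ref{prop:layers} places the steep part of the layer near a node. If the angular momentum changes by a large factor, no such tuning is needed, and the first wave is already unstable for suitable shapes.

Let $G$ be a layer with $G(+\infty)=G_+$, and put $g(y)=G(y/l)$ with $l$ small. The layer is then thin compared with the axial wavelength. As $l\to0$, the form $\int P\psi\chi$ tends in norm on $H^1(\R)$ to $(G_+^2-1)\psi(0)\chi(0)$. So the first wave, suitably normalized, satisfies
\[
\lambda\to\frac{2}{G_+^2-1},\qquad\psi\to e^{-|y|}\ \text{ uniformly}.
\]
To the left of the layer, $\psi'=\psi$. Integrating \eqref{eq:wave} gives $\psi'=1-\lambda(g^2-1)+o(1)$ inside the layer. Substitution in \eqref{eq:Lambda} yields
\[
\lim_{l\to0}\,l\Lambda=\frac{\int(G')^2\,\big(1+G_+^2-10G^2\big)\,\mathrm dy}{(G_+^2-1)^2}.
\]
Hence, for small $l$ and in the regime of Theorem~\ref{thm:rate}, the first wave grows if
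\begin{equation}\label{eq:ten}
\frac{\int(G')^2G^2\,\mathrm dy}{\int(G')^2\,\mathrm dy}<\frac{1+G_+^2}{10},
\end{equation}
and decays if the opposite strict inequality holds.

The left side of \eqref{eq:ten} exceeds $1$. It can be brought arbitrarily close to $1$ by steepening the inner edge of the layer. So layers satisfying \eqref{eq:ten} exist exactly when $G_+>3$, that is, when the angular momentum more than triples across the layer.

For instance, let $G$ rise from $1$ to $2$ with slope $1$, and then from $2$ to $10$ with slope $1/40$. Then
\[
\int(G')^2(101-10G^2)\,\mathrm dy=\frac{233}{3}-\frac1{40}\cdot\frac{7496}{3}=\frac{76}{5}>0.
\]
Every sufficiently fine mollification of this profile therefore satisfies \eqref{eq:ten}.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:con}

\subsection{Conclusions}

For viscous circular flows maintained by a body force, Rayleigh's criterion is not sufficient for axisymmetric stability. Unstable flows that satisfy it lie uniformly close in velocity to every smooth profile that satisfies it strictly between cylinders, whatever the radius ratio. In the whole space, a single smooth profile can be unstable at all large Reynolds numbers. With no-slip walls, a strictly positive discriminant and a fixed period, the unstable range is bounded, but it can be exponentially long. The mechanism depends on the variation of the angular velocity, which the narrow-gap model omits. A convex test in cylindrical coordinates may therefore be infeasible for a flow that satisfies the criterion because the flow is in fact unstable.

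\subsection{Future Work}

Our constants come from compactness arguments, and we have not estimated the smallest Reynolds number at which the instability occurs. The profiles of Section~\ref{sec:ex} are natural candidates for a computation. It would also be useful to find a convex condition on the profile that is close to necessary for stability at all $Re$, and to determine whether the travelling waves of Theorem~\ref{thm:waves} can be stable.

\appendix

\subsection{From Eigenvalues to Nonlinear Properties}

We use the following instability theorem \cite[Theorem~5.1.5]{He81}. Let $F$ be a continuous map near the origin of a Banach space, with $F(x)=Mx+O(\|x\|^2)$. If $M$ is a bounded linear operator of spectral radius greater than one, then $0$ is an unstable fixed point of $F$.

\begin{lem}\label{lem:lin}
Consider case (W) with axial period $L$. Suppose there is an eigenvalue with $\Re\sigma>0$ at a wavenumber that is a multiple of $2\pi/L$. Then the flow is not Lyapunov stable and has no finite induced $\Lt$-norm.
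\end{lem}

\begin{proof}
Fix $t_1>0$, and put $D^2=\|\bu(0)\|^2+\int_0^{t_1}\|\bd\|^2\,\mathrm dt$. Constants below may depend on $t_1$. The energy estimate for \eqref{eq:NS} gives
\[
\sup_{t\le t_1}\|\bu\|^2+\int_0^{t_1}\|\nabla\bu\|^2\,\mathrm dt\le CD^2.
\]
Since $r$ is bounded away from zero, axisymmetric fields obey the two-dimensional inequality $\|\bu\|_{\mathcal L^4}^4\le C\|\bu\|^2\|\nabla\bu\|^2$. Let $\bu_{\rm lin}$ solve the linearized equations with the same data. The energy estimate for the difference reads
\[
\frac{\mathrm d}{\mathrm dt}\|\bu-\bu_{\rm lin}\|^2\le C\|\bu-\bu_{\rm lin}\|^2+C\|\bu\|_{\mathcal L^4}^4.
\]
Therefore
\begin{equation}\label{eq:quad}
\sup_{t\le t_1}\|\bu-\bu_{\rm lin}\|\le CD^2.
\end{equation}
With $\bd=0$, the quoted theorem applies to the time-one map. So the flow is not Lyapunov stable.

Next, let $e^{\sigma t}\widehat{\bu}$ be the growing mode. Let $\chi(t)$ be smooth, with $\chi(0)=0$ and $\chi=1$ for $t\ge1$. Then $\bu_{\rm lin}=\Re(\chi e^{\sigma t}\widehat{\bu})$ is the linear response to $\bd=\Re(\chi'e^{\sigma t}\widehat{\bu})$. Suppose the induced norm were finite. Apply its bound to the force $\alpha\bd$, divide by $\alpha^2$, and let $\alpha\to0$ using \eqref{eq:quad}. This bounds $\int_0^{t_1}\|\bu_{\rm lin}\|^2\,\mathrm dt$ independently of $t_1$, which contradicts $\Re\sigma>0$.
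\end{proof}

\end{document}
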